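# Graph Dimensionality Reduction by Online Routing: Optimal Contextual-Bandit Regret on Every Graph under Every Convex Edge Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In many contextual bandits the arms are nodes of a graph, and adjacent nodes have similar rewards. We determine the minimax regret of this problem, up to logarithmic factors and an additive $\sqrt T$, for every graph and every convex edge penalty. This includes Laplacian, total-variation and Lipschitz smoothness. The characterization is specific to the *exposure profile*, which records how often each node is offered. One polynomial-time algorithm, RouteDR, attains it for all profiles at once, without knowing the profile and against adaptively chosen candidate sets. RouteDR routes each arm to nearby arms along edges that lengthen as they are used. When it cannot compress the arms any further, its edge lengths yield a matching lower bound. The theorem gives new rates for bounded-variation and Sobolev rewards, and $\widetilde O(\sqrt{d_{\rm eff}T})$ regret for spectral bandits with adaptive candidate sets. It also gives sublinear, eigengap-free costs for a rough residual and for a wrongly observed graph.

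## 1 Introduction

Recommendation and retrieval systems repeatedly choose one item from a short list of candidates. They often hold a graph on which related items are adjacent. A learner should be able to use the graph to explore far fewer than $n$ independent arms. The basic question is how much a given graph can save, and which reduction achieves that saving.

Mondal, Shihab and Sharma [1] project the arms onto the bottom $k$ Laplacian eigenvectors. They obtain regret $\widetilde O(k\sqrt T)$ when the projection is lossless, plus a worst-case term linear in $T$ when it is not. They observe that the true cost should depend on which arms actually appear, and they prove an upper bound of this kind that needs an oracle or a pilot estimate. Lower bounds and the choice of $k$ are left open. Nor is it clear that eigenvectors are the right tool. For signals with sharp boundaries, linear smoothers are suboptimal already in regression [10].

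We answer the question for smoothness measured by any sum of convex edge penalties. Our reduction groups arms into cells as they arrive. It justifies each grouping by sending flow through the graph, and an edge that has carried much flow becomes long. A smooth reward is then Lipschitz along the routed paths, apart from a small total error. If too many arms remain far apart, the same lengths define many disjoint smooth bumps, and no learner can do much better than ours.

**Contributions.**

- **Minimax regret on every graph.** A quantity $\mathsf H(\tau,K)$, defined by packing bumps, determines the minimax regret for each exposure profile $\tau$ and candidate-set size $K$.
- **An optimal structure-specific algorithm.** RouteDR has regret $\widetilde O(\mathsf H(\tau,K)+\sqrt T)$ for the realized $\tau$ and $K$. It needs no dimension parameter, eigengap or pilot.
- **Explicit rates.** We bound $\mathsf H$ by the spectrum and by the total variation, and compute its order for Sobolev classes on grids.
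- **Approximate smoothness and noisy graphs.** A residual of Euclidean norm $\zeta$ costs $\widetilde O((K\zeta^2)^{1/4}T^{3/4})$. Observing $b$ wrong edges costs $\widetilde O((Kb)^{1/3}T^{2/3})$.

## 2 Related Work

**Spectral and kernel bandits.** For Laplacian-smooth rewards with effective dimension $d_{\rm eff}$, SpectralUCB has regret $\widetilde O(d_{\rm eff}\sqrt T)$. Elimination gives $\widetilde O(\sqrt{d_{\rm eff}T})$ for a fixed arm set [2, 3] or for candidate sets fixed in advance [4]. For general linear rewards that restriction matters: with adaptive sets of size $K\le d$, the nearly minimax rate is $K^{1/4}\sqrt{dT}$ [5]. We show that graph-smooth classes have no such polynomial gap. The lower bounds in [3, 6] concern fixed arm sets and quadratic norms.

**Lipschitz and non-stationary bandits.** Optimality for each metric space is the theme of [7], and [8] adapts a partition to the arriving contexts. There the metric is given, whereas ours is built from the candidate sets. Total variation on $K$ paths is closely related to the variation-budget model, whose rate is $(KB)^{1/3}T^{2/3}$ [9].

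**Learning smooth graph signals.** Total-variation denoising [10, 11] and online node labelling [12, 13] use non-quadratic smoothness with full feedback. To our knowledge, no bandit algorithm was known to be optimal for total variation on general graphs.

**Flows and routing.** Several of our tools come from this area. Comparing function values along paths of low congestion is the canonical-path method [14]. Load-dependent lengths come from online routing and multicommodity flow [15, 16], and we use the region growing of [17]. Oblivious routing [18, 19] gives related approximations of a graph in $\ell_p$ norms. Opening cells at random follows online facility location [20].

**Sleeping and corrupted bandits.** The reduced problem is a sleeping bandit [21] with corrupted means [22]. We decouple its arms by a price, in the spirit of [25]. Each arm is then handled by log-barrier updates and a self-bounding argument, as in [23, 24].

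## 3 Setup and Algorithm

**Graph and smoothness.** Let $G=(V,E)$ be an undirected graph with $n$ nodes and at least one edge. For $e=\{u,v\}$, write $|\nabla_e g|=|g(u)-g(v)|$. Each edge has a known penalty $\psi_e:[0,1]\to[0,\infty]$. The *energy* of $g:V\to[0,1]$ is

$$\mathcal E(g)=\sum_{e\in E}\psi_e(|\nabla_e g|).$$

**Assumption 1 (Penalties).** $\psi_e(0)=0$, and $\psi_e(\alpha t)\le\alpha\psi_e(t)$ for $0<\alpha\le1$.

Such penalties are nondecreasing, and every convex penalty that vanishes at zero qualifies. The smooth class is $\{\theta:\mathcal E(\theta)\le1\}$. Taking $\psi_e(t)=w_e(t/B)^p$ gives total variation for $p=1$. For $p=2$ it gives $\theta^\top L\theta\le B^2$, where $L$ is the combinatorial Laplacian. Penalties that jump from $0$ to $\infty$ give Lipschitz classes.

**Bandit interaction.** The mean reward $\theta:V\to[0,1]$ is unknown. In each of at most $T$ rounds, an adversary offers a nonempty set $\mathcal A_t\subseteq V$. It may use $\theta$ and the whole past, including the learner's past coin tosses. The learner pulls $a_t\in\mathcal A_t$ and observes $y_t\in[0,1]$ with conditional mean $\theta(a_t)$. Define

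$$\mathrm{Reg}(T)=\sum_t\Big(\max_{a\in\mathcal A_t}\theta(a)-\theta(a_t)\Big),\qquad \tau_v=|\{t:v\in\mathcal A_t\}|.$$

We call $\tau$ the exposure profile and put $K=\max\{2,\max_t|\mathcal A_t|\}$. The learner knows $G$, the penalties and $T$. Throughout, $q=\lceil\log_2(2nT)\rceil$, the letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $q$.

**Stages and lengths.** RouteDR runs in epochs, each with a regret target $R$. An epoch has one *stage* for each power of two $m$ with $R\le m\le2^q$. Stage $m$ receives at most $m$ arms during the epoch and tries to pass on at most $m/2$. Its parameters are

$$\bar m=\min\{m,T\},\qquad \delta_m=R/\bar m,\qquad D_m=8\lceil m\bar m/R^2\rceil.$$

We drop the subscripts when the stage is clear. Each stage has its own edge loads $x_e$, initially $q/|E|$, and lengths

$$\ell_e=\max_{t\in\{2^{-q},\dots,1/2,1\}}\ t\cdot\min\Big\{1,\frac{x_e\,t}{R\,\psi_e(t)}\Big\}^{q}.\tag{1}$$

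The ratio is read as $\infty$ if $\psi_e(t)=0$ and as $0$ if $\psi_e(t)=\infty$. Distances are shortest-path distances for these lengths. Loads only grow, so distances only grow.

**Routing.** Let $U$ be a collection of items located at nodes. The call $\mathrm{Route}(v,U,j)$ repeats the following step $|E|$ times.

> If fewer than $j$ items of $U$ lie within distance $\delta$ of $v$, stop and *fail*. Otherwise choose $j$ such items and a shortest simple path to each. Add load $1/(j|E|)$ along each path, and then recompute the lengths.

If no repetition fails, the call returns one of its $|E|$ chosen sets uniformly at random. Load added by a failed call stays in place.

**Cells.** A stage stores *tokens* at nodes. A token starts unclaimed. It may later be claimed by a *cell*, and it then has eight slots. Each cell $c$ has an anchor node, and $\mu_c$ denotes the mean reward of that node.

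**Algorithm 1: RouteDR**

Start with $R=64\sqrt{qT}$. If $R\ge T$, pull arbitrary arms. Otherwise, in each round give $\mathcal A_t$ to stage $2^q$, and give the arms kept by stage $m$ to stage $m/2$. A stage processes its arms $v$ one at a time.

1. Call Route$(v,U,1)$, where $U$ is the set of arms it has kept in this round. On success, *discard* $v$ in favor of the returned arm.
2. Otherwise call Route$(v,U,1)$, where $U$ is the set of claimed tokens with a free slot. On success, *assign* $v$ to the cell of the returned token and use one slot.
3. Otherwise *keep* $v$ and call Route$(v,U,D)$, where $U$ is the set of unclaimed tokens.
   - On failure, create an unclaimed token at $v$.
   - On success, with probability $8/D$ open a cell with anchor $v$ that claims the $D$ returned tokens.

The stage *overflows* once it has kept more than $m/2$ arms in the epoch. In that case pull any arm, double $R$ and reset everything. If the last stage keeps an arm, also pull any arm.

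In every other round, let $m$ be the last stage that received an arm. Choose one representative arm for each cell to which an arm was assigned in this round. Offer these cells to copy $m$ of Algorithm 2, run with $\sigma=6\delta_m$, and pull the representative of the cell it selects.

**Algorithm 2: Cell bandit with tolerance $\sigma$**

The *prices* are the multiples of $\sigma$ in $[0,1]$. Each pair of a cell $c$ and a price $z$ has a score $Q$, initially $0$, and a counter $i$, initially $1$. Its *demand* is

$$p(c,z)=1/\max\{1,\ Q/(2\sqrt i)\}.$$

Add a dummy price $-\sigma$ with all demands $1$, and a dummy price at the first multiple of $\sigma$ above $1$ with all demands $0$. In each round:

1. Let $P(z)$ be the total demand of the offered cells at price $z$. Let $z^-$ be the largest price with $P(z^-)\ge1$, and put $z^+=z^-+\sigma$.
2. Set $\alpha(z^+)=1/2$ and $\alpha(z^-)=(1-P(z^+)/2)/P(z^-)$. Set $\alpha=0$ at all other prices.
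3. Draw an offered cell and a price, $(c,z)$, with probability $\alpha(z)p(c,z)$. Select $c$ and observe $y$.
4. Unless $z$ is a dummy, update this pair by $Q\leftarrow Q-(y-z)/p(c,z)$ and $i\leftarrow i+1$.

RouteDR makes $O(q|E|)$ shortest-path computations per offered arm and evaluates each penalty at $q+1$ points. Its number of arithmetic operations is polynomial in $n$ and $T$.

## 4 Theory

We give the lower bound first, then the guarantee for cells, then the main theorem and its consequences. Table 1 collects the results. All proofs are in Appendix A.

| Regime | Assumption | Regret, up to logarithms and $+\sqrt T$ |
|---|---|---|
| General (Thms. 1, 5) | $\mathcal E(\theta)\le1$ | $\mathsf H(\tau,K)$, tight |
| Laplacian (Cor. 7a) | $\theta^\top L\theta\le B^2$ | $\min_k\big[\sqrt{kT}+B\sqrt{T/\lambda_{k+1}(\tau)}\big]$ |
| Total variation (Cor. 7b) | connected graph, variation $\le B$ | $(KB)^{1/3}T^{2/3}$ |
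| Sobolev grid (Cor. 7c) | each node offered once | $K^{\frac d{p(d+2)}}T^{\frac{d+1}{d+2}}$, tight |
| Residual (Cor. 8) | Euclidean norm $\le\zeta$ | $\mathsf H+\min\{\zeta T,(K\zeta^2)^{1/4}T^{3/4}\}$ |
| Noisy graph (Cor. 9) | $b$ wrong edges | $\mathsf H+(Kb)^{1/3}T^{2/3}$ |

*Table 1. Guarantees of RouteDR against adaptive candidate sets.*

### 4.1 Lower bound from disjoint bumps

**Definition 1 (Bump systems and hardness).** Let $s,a\ge1$ and $2\le J\le K$ be integers with $sa\le T$, and let $0<h\le1$. A *bump system* consists of $s$ groups of $J$ functions $g:V\to[0,h]$. All $sJ$ functions have pairwise disjoint supports, and each satisfies

$$\mathcal E(g)\le\frac1s,\qquad \sum_{v:\,g(v)=h}\tau_v\ge a.$$

The *value* of the system is $s\min\{ah,\sqrt{Ja}\}$. The *hardness* $\mathsf H(\tau,K)$ is the supremum of these values, or $0$ if there is no system.

Each group can hide one raised bump among $J$, and the energy budget pays for one raised bump in every group.

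**Theorem 1 (Lower bound).** Fix $\tau$ and $K$. For every learner, the supremum of the expected regret is at least $\mathsf H(\tau,K)/20$. The supremum is over $\theta$ with $\mathcal E(\theta)\le1$ and over fixed sequences of candidate sets with sizes at most $K$ and exposures at most $\tau$. The bound holds with Bernoulli rewards, even if the learner knows the sequence.

### 4.2 Robust bound for cells

A representative may have a reward far from that of its anchor. The next lemma charges such errors with a coefficient independent of the number of cells.

**Lemma 2 (Cell bandit).** Run Algorithm 2 with $\sigma\ge1/T$ for at most $T'\le T$ rounds on at most $N$ cells. The cells may be created and offered adaptively. Suppose that selecting $c$ in round $t$ gives a reward in $[0,1]$ with mean $\mu_t(c)$, fixed before the draw. Put $\kappa_t(c)=(|\mu_t(c)-\mu_c|-\sigma)_+$. If $\mathcal C_t$ is the offered set and $c_t$ the selected cell, then

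$$\mathbb E\sum_t\Big(\max_{c\in\mathcal C_t}\mu_c-\mu_{c_t}\Big)\le C\Big(\sigma T'+\frac{Nq^3}\sigma+\mathbb E\sum_t\sum_{c\in\mathcal C_t}\kappa_t(c)\Big).$$

### 4.3 Main result: optimal regret for the realized exposures

The next two lemmas concern one stage of one epoch, conditional on the history before that epoch. The first says that the reduction is accurate for every smooth reward. Define the *excess*

$$\xi(u,v)=(|\theta(u)-\theta(v)|-3\delta)_+.$$

**Lemma 3 (Routing error).** Charge $\xi(v,u)$ whenever the stage discards $v$ in favor of $u$. Charge $\xi(v,u)+\xi(u,o)$ whenever it assigns $v$, through a token at $u$, to a cell with anchor $o$. The expected total charge is at most $128R\,\mathcal E(\theta)$.

The second says that the reduction fails to compress only when the problem is hard.

**Lemma 4 (Overflow certifies hardness).** Outside an event of probability $e^{-64q}$, an overflow of the stage implies $\mathsf H(\tau,K)\ge R/(Cq^4)$.

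**Theorem 5 (Structure-specific regret).** Under Assumption 1, for every graph, every reward $\theta$ and every adaptive adversary, RouteDR satisfies

$$\mathbb E\,\mathrm{Reg}(T)\le Cq^9\,\big(1+\mathcal E(\theta)\big)\big(\mathbb E\,\mathsf H(\tau,K)+\sqrt T\big),$$

where $\tau$ and $K$ are the realized exposure profile and candidate-set size.

The hardness is nondecreasing in $\tau$ and $K$, so Theorems 1 and 5 combine directly.

**Corollary 6 (Minimax regret).** Let $\mathfrak R(\tau,K)$ be the minimax expected regret over $\{\mathcal E(\theta)\le1\}$, for candidate sets with sizes at most $K$ and exposures at most $\tau$. For oblivious and for adaptive adversaries,

$$\tfrac1{20}\mathsf H(\tau,K)\le\mathfrak R(\tau,K)\le Cq^9\big(\mathsf H(\tau,K)+\sqrt T\big).$$

Taking $\tau\equiv T$ gives the unrestricted problem with candidate sets of size at most $K$.

### 4.4 Explicit rates

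Let $\lambda_k$ be the $k$-th smallest eigenvalue of $L$. Let $\lambda_k(\tau)$ be the $k$-th min–max value of $g^\top Lg/\sum_v\tau_vg(v)^2$, over subspaces on which the denominator is positive definite. Both are $\infty$ when undefined.

**Corollary 7 (Three smoothness classes).**

(a) For the class $\theta^\top L\theta\le B^2$ and every $k\ge1$,

$$\mathsf H\le\sqrt{kT}+\min\Big\{B\sqrt{\frac{2T}{\lambda_{k+1}(\tau)}},\ \Big(\frac{2KB^2}{\lambda_{k+1}}\Big)^{1/4}T^{3/4}\Big\}.$$

(b) For the class $\sum_e|\nabla_e\theta|\le B$ on any connected graph, $\mathsf H\le(KB)^{1/3}T^{2/3}$.

(c) Fix $d\ge1$ and $1\le p<\infty$. Take the cubic $d$-dimensional grid with $n=KT$ nodes, $\tau\equiv1$, and the class $\sum_e|\nabla_e\theta|^p\le n^{1-p/d}$. For large $T$ and $2\le K\le T^{1/(d+2)}$,

$$\mathsf H\asymp_{d,p}K^{\frac d{p(d+2)}}\,T^{\frac{d+1}{d+2}}.$$

RouteDR attains (a) for the best $k$ in hindsight. Let $d_{\rm eff}$ be the least $k$ with $k\lambda_{k+1}\ge T$, which is essentially the effective dimension of [2]. Since $\lambda_k(\tau)\ge\lambda_k/T$, the regret is $\widetilde O((1+B)\sqrt{d_{\rm eff}T})$ for adaptive candidate sets of any size. The rate in (c) is $K^{1/3}T^{2/3}$ at $d=p=1$, and it tends to the Lipschitz rate as $p\to\infty$.

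### 4.5 Approximate smoothness and noisy graphs

Both imperfections are handled by changing the penalties. In this subsection $\mathsf H$ is the hardness of the exactly smooth class on the true graph.

**Corollary 8 (Rough residual).** Let $\theta=\theta_0+\rho$, where $\theta_0:V\to[0,1]$, $\mathcal E(\theta_0)\le1$ and $\|\rho\|_r\le\zeta$ for some $1\le r\le\infty$. Given $r$ and $\zeta$, RouteDR on an augmented graph has expected regret

$$\widetilde O\Big(\mathbb E\,\mathsf H+\sqrt T+\min\big\{\zeta T,\ (K\zeta^r)^{\frac1{r+2}}T^{\frac{r+1}{r+2}}\big\}\Big).$$

For $r=\infty$ the minimum is read as $\zeta T$.

No dimension factor multiplies $\zeta T$, in contrast to general misspecified linear bandits [27].

**Corollary 9 (Wrong edges).** Let $\mathcal E(\theta)\le1$ on an unknown graph $G$, and let $b\ge1$. The learner sees a graph $\widehat G$ obtained by deleting at most $b$ edges and inserting edges with arbitrary admissible penalties. Suppose that the inserted edges satisfy $\sum_e|\nabla_e\theta|\le b$, as they do if there are at most $b$ of them. Given $b$, RouteDR with modified penalties has expected regret

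$$\widetilde O\big(\mathbb E\,\mathsf H+\sqrt T+(Kb)^{1/3}T^{2/3}\big).$$

The last term is necessary in this model. If $Kb\le T$, there is a $\widehat G$ on which every learner has regret $\Omega((Kb)^{1/3}T^{2/3})$ for some admissible $(G,\theta)$ with $\mathsf H=O(K^{-1/2}(Kb)^{1/3}T^{2/3})$.

## 5 Conclusion

The regret of a graph bandit is governed by the disjoint, low-energy bumps that the offered nodes can support. Online routing either finds such bumps or reduces the arms to a matching number of cells. This gives one algorithm that is near-optimal for every graph, convex edge penalty and exposure profile.

## Appendix A: Proofs

### Proof of Theorem 1

*Sketch.* A bump system contains $s$ independent copies of the $J$-armed construction of [26].

Fix a bump system and put $h'=\frac14\min\{h,\sqrt{J/a}\}$. Choose one bump uniformly from each group, independently. Let $\theta$ be $1/2$ plus $h'/h$ times the sum of the chosen bumps. Nonnegative functions with disjoint supports satisfy $|\nabla_e\sum g|\le\max_g|\nabla_eg|$. Hence $\mathcal E(\theta)\le\sum\mathcal E(g)\le1$.

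Present the groups one after another, each for $a$ rounds. In each round, offer one node of $\{g=h\}$ for every bump $g$ of the current group. Definition 1 allows a fixed sequence of this form with exposures at most $\tau$.

Condition on the choices in all groups but one. Let $\mathbb E_j$ refer to raising bump $j$ in the remaining group, and $\mathbb E_0$ to raising none. Let $n_j$ count the pulls on bump $j$. For $h'\le1/4$, the divergence of $\mathrm{Ber}(1/2)$ from $\mathrm{Ber}(1/2+h')$ is at most $\frac83h'^2$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1J\sum_j\mathbb E_jn_j\le\frac aJ+a\sqrt{\frac{4h'^2a}{3J}}\le\frac{4a}5.$$

Each group therefore contributes regret at least $ah'/5$. The total is $1/20$ of the value of the system. ∎

### Proof of Lemma 2

*Sketch.* Regret arises when a good cell has low demand, or when a bad cell is drawn at a high price. One potential controls each case.

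Let $c^*$ be the best offered cell and $(c_t,z_t)$ the drawn pair. Since $z^+-z_t\le\sigma$,

$$\mu_{c^*}-\mu_{c_t}\le5\sigma+(\mu_{c^*}-z^+)\mathbf 1\{\mu_{c^*}-z^+\ge2\sigma\}+(z_t-\mu_{c_t})\mathbf 1\{z_t-\mu_{c_t}\ge2\sigma\}.\tag{2}$$

Neither indicator can hold at a dummy price. Also $\alpha(z^+)=1/2$ and $p(c^*,z^+)\le P(z^+)<1$.

Fix a pair $(c,z)$ with $g=|\mu_c-z|\ge2\sigma$, and condition on the history when $c$ is created. Sums over $t$ run over the rounds in which $c$ is offered. Write $\alpha_t$, $p_t$ and $\kappa_t$ for the values belonging to this pair. A draw changes $Q$ by $-ux$, where $x=y-z\in[-1,1]$ and $u=1/p_t$. If $u>1$, then $Q=2\sqrt i\,u\ge2u$.

**Case 1: $\mu_c>z$.** The conditional mean of $x$ is at least $g/2-\kappa_t$. Let $\gamma=g/8$ and $\Phi(Q)=\gamma^{-1}\log(1+e^{\gamma Q})$. Then $0<\Phi'<1$ and $\Phi''(Q)\le\gamma\min\{\Phi'(Q),e^{-\gamma Q}\}$. We apply Taylor's theorem to one draw.

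If $u=1$, the second-order term is at most $\gamma\Phi'(Q)$, because $\Phi'(Q+1)\le2\Phi'(Q)$. The expected change in $\Phi$ is then at most $\Phi'(Q)(-g/2+\kappa_t+\gamma)\le\kappa_t$.

If $u>1$, then $\Phi'(Q)\ge1/2$ and the new score is at least $Q/2$. The second-order term is at most

$$\frac{u^2}2\gamma e^{-\gamma Q/2}=\frac{(\gamma Q)^2e^{-\gamma Q/2}}{8\gamma i}\le\frac3{gi}.$$

The expected change is at most $-gu/4+\kappa_tu+3/(gi)$.

A draw has probability $\alpha_t/u$, and each value of $i$ is used at most once. Since $\Phi\ge0$ and $\Phi(0)\le8/g$, summing gives

$$\mathbb E\sum_t\alpha_t\,g\,\mathbf 1\{p_t<1\}\le\frac{Cq}g+4\,\mathbb E\sum_t\alpha_t\kappa_t.\tag{3}$$

**Case 2: $\mu_c<z$.** The conditional mean of $-x$ is at least $g/2-\kappa_t$. Define $\Psi_\beta(Q)=Q$ for $Q\le\beta$, and $\Psi_\beta(Q)=\beta+\beta\log(Q/\beta)$ otherwise. This function is nondecreasing in $\beta$.

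For $\beta=2\sqrt i$ we have $\Psi_\beta'(Q)=1/u$, and $|\Psi_\beta''|\le4/(\beta u^2)$ almost everywhere on $[Q-u,Q+u]$. So the $i$-th draw changes $\Psi_{2\sqrt i}$ by at least $-x-1/\sqrt i$. Let $\nu$ be the number of draws and $Q_{\rm end}$ the final score. Telescoping gives

$$\sum_{\rm draws}(-x)\le\Psi_{2\sqrt\nu}(Q_{\rm end})+2\sqrt\nu\le6\sqrt\nu\,\log(e+|Q_{\rm end}|).$$

We have $\mathbb E|Q_{\rm end}|\le\mathbb E\sum_t\alpha_t\le T$, and $\log^2$ is concave on $[e,\infty)$. By Cauchy–Schwarz and Jensen's inequality,

$$\frac g2\,\mathbb E\nu\le\mathbb E\sum_t\alpha_t\kappa_t+6\log(e+T)\sqrt{\mathbb E\nu}.$$

Consequently,

$$g\,\mathbb E\nu\le\frac{Cq^2}g+4\,\mathbb E\sum_t\alpha_t\kappa_t.\tag{4}$$

**Summation.** The second term of (2) is bounded by twice the sum of (3) over all pairs, and the third by the sum of (4). For each cell, $\sum_z1/g\le Cq/\sigma$. In each round, $\sum_z\alpha(z)\le3/2$. The claim follows. ∎

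### Proof of Lemma 3

*Sketch.* An edge stays shorter than its reward difference only for an amount of flow that its penalty pays for.

Assume $\mathcal E(\theta)<\infty$. Let $t_e$ be the largest grid value in (1) that is at most $|\nabla_e\theta|$, or $0$ if there is none. Then $|\nabla_e\theta|\le2t_e+2^{-q}$. Also $n2^{-q}\le1/(2T)\le\delta/2$. A routed path $\pi$ from $v$ to $u$ has length at most $\delta$, so

$$\xi(v,u)\le2\sum_{e\in\pi}(t_e-\ell_e)_+,$$

where the lengths are those at the start of the repetition.

Suppose $t_e>0$. By (1), $\ell_e\ge t_e$ once $x_e\ge R\psi_e(t_e)/t_e$. The load starts at $1/|E|$ or more, and one repetition adds at most $1/|E|$. Hence the repetitions that begin below this threshold add total load at most $R\psi_e(t_e)/t_e$ to $e$. Summing over edges gives, on every trajectory,

$$\sum_{\text{routed paths}}(\text{load added along the path})\cdot\xi(\text{its endpoints})\le2R\,\mathcal E(\theta).\tag{5}$$

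For a successful call, the conditional expectation of $j^{-1}\sum_{u\text{ returned}}\xi(v,u)$ equals that call's contribution to (5). This covers the charges $\xi(v,u)$ from steps 1 and 2.

When a cell opens at $o$, its future charges $\xi(u,o)$ total at most $8\sum_{u\text{ returned}}\xi(u,o)$, whatever the adversary does later. The cell opens with probability $8/D$. The expected charge is therefore at most $64$ times the call's contribution to (5). ∎

### Proof of Lemma 4

*Sketch.* An overflowing stage holds many tokens that are spread out in a metric of low energy. Distance functions in that metric form a bump system.

All distances are measured at the time of overflow unless stated otherwise. Since $m\bar m\ge R^2$ and $R^2\ge4096\,qT$,

$$\frac mD\ge\frac{R^2}{16\bar m}\ge256q.\tag{6}$$

**Step 1: many live tokens.** Call a token *live* if it is unclaimed or has a free slot. The stage creates at most $m$ tokens, so it opens at most $m/D$ cells.

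Suppose that step 3 has at least $m/4$ successful calls. Then the first $\lceil m/4\rceil$ opening coins show at most $m/D$ heads, although their mean is at least $2m/D$. By the Chernoff bound and (6), this has probability at most $e^{-m/(4D)}\le e^{-64q}$. We exclude this event.

More than $m/2$ arms were kept, so more than $m/4$ tokens were created. At most $m/8$ tokens have used all eight slots. Thus at least $m/8$ tokens are live. The number of tokens at a node $v$ is at most $\tau_v$.

**Step 2: the live tokens are spread out.** We claim that a set of diameter at most $\delta$ contains at most $\min\{D,T\}$ live tokens. Distances only grow, so the set had diameter at most $\delta$ at all earlier times.

Consider the last of its live tokens to be created. The calls in steps 2 and 3 both failed for that arm. By the first failure, all the other live tokens in the set were unclaimed at that time. By the second, there were fewer than $D$ of them.

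The call in step 1 fails for every kept arm. So the set contains at most one token from each round, which proves the claim.

**Step 3: the metric has low energy.** By (1), multiplying $x_e$ by $\beta\ge1$ multiplies $\ell_e$ by at most $\beta^q$. One repetition adds load $w_e\le1/|E|\le x_e/q$. It therefore increases $x_e\ell_e$ by at most

$$x_e\ell_e\big((1+w_e/x_e)^{q+1}-1\big)\le3(q+1)w_e\ell_e.$$

In one repetition $\sum_ew_e\ell_e\le\delta/|E|$, and there are at most $3m$ calls. Hence

$$\sum_ex_e\ell_e\le q+9(q+1)m\delta\le19qm\delta.$$

Put $\ell'_e=\ell_e\mathbf 1\{\ell_e>2^{-q}\}$. Suppose that $\ell_e>2^{-q}$ and that $t$ attains the maximum in (1). The ratio in (1) then exceeds $1/2$, so $\psi_e(t)\le2x_et/R$. Since $\ell_e\le t$, Assumption 1 gives $\psi_e(\ell_e)\le2x_e\ell_e/R$. Thus

$$\sum_e\psi_e(\ell'_e)\le38q\,m/\bar m.\tag{7}$$

Let $\mathrm{dist}'$ be the distance for the lengths $\ell'$. The original distance exceeds it by at most $n2^{-q}\le\delta/2$.

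**Step 4: bumps.** Let $\omega=\delta/(4q)$, and take closed balls in $\mathrm{dist}'$. Pick a remaining live token. Find the least $j\ge0$ such that its ball of radius $(j+1)\omega$ contains at most twice as many remaining live tokens as its ball of radius $j\omega$. There are at most $2^q$ tokens, so $j\le q$. Make the remaining live tokens in the smaller ball a cluster, remove all tokens in the larger ball, and repeat.

The clusters contain at least $m/16$ tokens in total and are more than $\omega$ apart. Each has original diameter at most $2q\omega+\delta/2=\delta$, so Step 2 bounds its size. For each cluster $S$, define

$$g_S(v)=\big(\omega/2-\mathrm{dist}'(v,S)\big)_+.$$

These functions have disjoint supports, equal $\omega/2$ on their clusters, and satisfy $|\nabla_eg_S|\le\ell'_e$. An edge meets at most two supports, so (7) gives $\sum_S\mathcal E(g_S)\le76qm/\bar m$.

Sort the clusters by size into at most $2q$ dyadic classes. For some integer $a\le\min\{D,\bar m\}$, at least $m/(64qa)$ clusters have size in $[a,2a)$. By Markov's inequality, there are

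$$N\ge\frac m{128qa}\quad\text{such clusters with}\quad\mathcal E(g_S)\le10^4q^2\,\frac a{\bar m}.$$

Divide these $N$ functions by $10^4q^2$. Their common height is now $h=\delta/(Cq^3)$. By Assumption 1, each has energy at most $a/\bar m$.

**Step 5: groups.** Set

$$s=\Big\lceil\frac{\bar m}{512qa}\Big\rceil,\qquad J=\min\{K,\lfloor N/s\rfloor\}.$$

If $s\ge2$, then $s\le\bar m/(256qa)$, so $N/s\ge2$. If $s=1$, then $N\ge m/(128qD)\ge2$ by (6). In both cases $J\ge2$ and $sa\le\bar m\le T$. Each function thus has energy at most $1/s$, and any $sJ$ of them form a bump system.

The stage kept more than $m/2$ arms, so $m<2KT$ and $K\bar m\ge m/2$. Using (6) and $a\le D$,

$$sa\ge\frac{\bar m}{512q},\qquad sJ\ge\min\{sK,N/2\}\ge\frac m{1024qa}\ge\frac{R^2}{Cq\bar m}.$$

Since $\bar m\delta=R$, the value $\min\{sah,\sqrt{(sJ)(sa)}\}$ is at least $R/(Cq^4)$. ∎

### Proof of Theorem 5

*Sketch.* An epoch costs $\widetilde O(R)$, and $R$ doubles only when it is $\widetilde O(\mathsf H)$.

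Condition on the start of an epoch with target $R$. If $R\ge T$, its regret is at most $R$. Otherwise it has at most $q$ stages. Let $X$ be the sum of their charges, so that $\mathbb EX\le128qR\,\mathcal E(\theta)$ by Lemma 3. The last stage has $m<2R$, so an arbitrary arm is pulled in at most $R+1$ rounds.

Consider any other round, and let $m$ be the last stage that it reaches. Start from the best offered arm and follow the discards until an assigned arm is reached. At each stage $m'\ge m$, this loses at most $3\delta_{m'}$ plus a charge. Every arm $v$ assigned in this round to a cell $c$ has $|\theta(v)-\mu_c|$ at most $6\delta_m$ plus its charge, because $\delta_{m'}\le\delta_m$. The regret of the round is therefore at most

$$\sum_{m'\ge m}3\delta_{m'}+12\delta_m+2\,(\text{charges of the round})+\Big(\max_{c\in\mathcal C_t}\mu_c-\mu_{c_t}\Big).$$

Stage $m$ is reached in at most $\bar m$ rounds, and $\bar m\delta_m=R$. So the first three terms sum to at most $15qR+2X$.

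Copy $m$ of Algorithm 2 plays at most $\bar m$ rounds. Its number of cells is at most

$$\sum_{m'\ge m}\frac{m'}{D_{m'}}\le qR\,\delta_m.$$

The quantities $\kappa_t(c)$, summed over all copies, are at most $X$. By Lemma 2, the fourth term sums in expectation to at most $Cq^5R+C\,\mathbb EX$. The epoch thus has expected regret at most $Cq^5(1+\mathcal E(\theta))R$.

The targets of all started epochs sum to at most $2R_{\rm last}$, where $R_{\rm last}$ is the final target. Hence

$$\mathbb E\,\mathrm{Reg}(T)\le Cq^5(1+\mathcal E(\theta))\,\mathbb ER_{\rm last}.$$

There are at most $q^2$ stages over all epochs. By Lemma 4, outside an event of probability $q^2e^{-64q}$,

$$R_{\rm last}\le64\sqrt{qT}+Cq^4\,\mathsf H(\tau,K).$$

On that event, $R_{\rm last}\le64\sqrt{qT}+2T$. Since $2Tq^2e^{-64q}\le1$, the theorem follows. ∎

### Proof of Corollary 7

*Sketch.* A lower bound on the energy of a bump gives an upper bound on $\mathsf H$.

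Consider a bump system of value $W$, and put $N=sJ$. Scale its height down to $\min\{h,\sqrt{J/a}\}$, which preserves the value. We may therefore assume that

$$W=sah,\qquad h\ge W/T,\qquad N\ge Wh,\qquad s\ge Wh/K.\tag{8}$$

**(a)** If $W>\sqrt{kT}$, then $N>k$. An edge meets at most two supports, so every combination $g=\sum_j\beta_jg_j$ of the bumps satisfies

$$g^\top Lg\le\frac{2B^2}s\|\beta\|_2^2,\qquad\sum_v\tau_vg(v)^2\ge ah^2\|\beta\|_2^2,\qquad\|g\|_2^2\ge h^2\|\beta\|_2^2.$$

The min–max principle and (8) give

$$\lambda_{k+1}(\tau)\le\frac{2B^2}{sah^2}\le\frac{2B^2T}{W^2},\qquad\lambda_{k+1}\le\frac{2B^2}{sh^2}\le\frac{2KB^2T^3}{W^4}.$$

**(b)** Every bump takes both values $0$ and $h$. The graph is connected, so $sh\le B$. By (8), $W^3\le KBT^2$.

**(c)** Constants here depend on $d$ and $p$. Some bump $g$ has support of size at most $n/N\le n/2$. In the grid, a set of $j\le n/2$ nodes has $\Omega(j^{1-1/d})$ boundary edges. Applying this to the level sets of $g^p$, and then using Hölder's inequality, gives

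$$(N/n)^{1/d}\|g\|_p^p\lesssim\sum_e|\nabla_e(g^p)|\lesssim\|g\|_p^{p-1}\Big(\sum_e|\nabla_eg|^p\Big)^{1/p}.$$

Since $\|g\|_p^p\ge ah^p$, the energy constraint implies $sah^pN^{p/d}\lesssim n=KT$. By (8), $W^{p+2p/d}\lesssim KT^{p+p/d}$, which is the upper bound.

For the lower bound, let $W_0$ be the claimed rate and put $N_0=W_0^2/T$. Then $K\le N_0=o(T)$. Take $J=K$ and $s=\lfloor N_0/K\rfloor$, and choose $sK$ disjoint cubes of side $\asymp(n/N_0)^{1/d}$. On each cube, take a bump that equals $h$ on a central subcube and decays linearly to zero. Its sum of $p$-th power differences is $\asymp h^p(n/N_0)^{1-p/d}$. We may thus take $h\asymp K^{1/p}N_0^{-1/d}=W_0/T$ and $a\asymp T/s$. The value is $\asymp W_0$. ∎

### Proof of Corollary 8

*Sketch.* A residual is a reward difference across a pendant edge.

Attach a pendant copy to each node, and offer the copies in place of the nodes. Give each new edge the penalty $(t/\zeta)^r$. For $r=\infty$, use the penalty $0$ on $[0,\zeta]$ and $\infty$ beyond. The function equal to $\theta_0$ on $V$ and to $\theta$ on the copies has energy at most $2$. By Theorem 5, it suffices to bound the value $W$ of a bump system on this graph that satisfies (8).

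If $hs^{1/r}\le2\zeta$, then $W\le Th\le2\zeta T$. For finite $r$, (8) also gives $W^{r+2}\le K(2\zeta)^rT^{r+1}$.

Otherwise, each bump changes by at most $\zeta s^{-1/r}<h/2$ across each pendant edge. The functions $\min\{g,h/2\}$, restricted to $V$, then form a bump system on $G$. Hence $W\le2\mathsf H$. ∎

### Proof of Corollary 9

*Sketch.* Capping the penalties limits the trust placed in any one edge. Bumps that make little use of the cap can be moved to the true graph.

Let $\widehat\psi_e$ be the penalties of $\widehat G$. Run RouteDR with the penalties $\min\{\widehat\psi_e(t),t/b\}$. They satisfy Assumption 1 and give $\theta$ energy at most $2$. Take a bump system for these penalties that satisfies (8). If $sh\le8b$, then $W^3\le8KbT^2$.

Suppose instead that $sh>8b$. For a bump $g$, call an edge *capped* if its penalty at $|\nabla_eg|$ equals $|\nabla_eg|/b$. The differences across the capped edges sum to at most $b/s<h/8$. Give the capped edges length $0$, and the other edges of $\widehat G$ length $|\nabla_eg|$. Define

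$$g'(v)=\min\{h/2,\ \mathrm{dist}(v,\{g=0\})\}.$$

Then $g'$ vanishes outside the support of $g$ and equals $h/2$ on $\{g=h\}$. Its energy under $\widehat\psi$ is at most $1/s$.

Remove every group in which some support meets a deleted edge. There are at most $2b<s/2$ such groups. The rest form a bump system on $G$ of value at least $W/4$. Thus $W\le4\mathsf H$, and Theorem 5 gives the upper bound.

For the lower bound, set $s=\lceil(b^2T/K)^{1/3}\rceil$, $a=\lfloor T/s\rfloor$ and $h=b/s\le1$. Let $\widehat G$ be a star with $sK$ leaves, whose penalties are infinite for $t>0$. Apply the construction of Theorem 1 to bumps on single leaves, with $J=K$. Let $G$ be the star without the edges to the $s$ raised leaves.

The reward has zero energy on $G$, and the inserted edges carry total difference at most $sh=b$. The regret is at least

$$\frac s{20}\min\{ah,\sqrt{Ka}\}=\Omega\big((Kb)^{1/3}T^{2/3}\big).$$

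Functions of finite energy on $G$ are constant on its $s+1$ components. Hence $\mathsf H\le\sqrt{(s+1)T}=O(K^{-1/2}(Kb)^{1/3}T^{2/3})$. ∎

## Appendix B: Limitations

The upper and lower bounds differ by a factor $q^9$ and an additive $\widetilde O(\sqrt T)$. Optimality is relative to the exposure profile. A particular sequence of candidate sets may be easier than the hardest sequence with the same exposures.

The learner must be given the penalties, including their scale. Underestimating the energy costs the factor $1+\mathcal E(\theta)$ in Theorem 5. Concave penalties, such as the number of cut edges, violate Assumption 1. Accordingly, the lower bound in Corollary 9 concerns the total difference across the inserted edges, and we do not claim that it is tight when only their number is bounded.

Exact membership in a Laplacian eigenspace is a different assumption from bounded energy, so our results do not imply the lossless bound of [1]. We have not optimized the running time, and we report no experiments.
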